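# How far matroid inequalities are from the supermodular facets in learning Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený (2015) showed that connected matroids induce facets of the polytopes used to learn Bayesian network structure. These belong to the larger class of facets given by extreme supermodular functions. We prove that, when parent sets are unrestricted, the matroid inequalities approximate the larger class almost as badly as possible. For every $\varepsilon>0$ and every sufficiently large number $n$ of variables, some point satisfies the non-negativity and convexity constraints and all matroid inequalities, yet violates a supermodular facet by a factor of at least $n^{1-\varepsilon}$. The factor never exceeds $n$, even with no acyclicity constraint at all.

## 1 INTRODUCTION

This paper concerns the strength of matroid-based cutting planes in the *integer linear programming* (ILP) approach to learning *Bayesian network* (BN) structure. This section recalls where these inequalities come from, states the result, and relates it to earlier work.

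### 1.1 ILP APPROACH TO LEARNING

Score-based learning amounts to maximizing a linear objective over the *family-variable polytope*. Jaakkola, Sontag, Globerson and Meila (2010) approximated this polytope by *cluster inequalities*, and Cussens (2011) generalized these to *k-cluster inequalities*. Further facets were studied in (Bartlett, Cussens, 2013) and (Cussens, Järvisalo, Korhonen, Bartlett, 2017).

Cussens, Haws and Studený (2017) identified all the facets that do not distinguish between Markov equivalent graphs. These *score equivalent* facets correspond to extreme supermodular functions, which are hard to list or recognize. Using a theorem of Nguyen (1978), Studený (2015) found a large combinatorial subclass: every connected matroid gives such a facet, and uniform matroids give the $k$-cluster inequalities. He proposed this subclass as a source of cutting planes, noting that facets not based on matroids had seemed to be of little use in experiments.

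How much is lost by keeping only the matroids? Following the worst-case comparison of inequalities by Goemans (1995), let $\gamma(n)$ be the largest factor by which a score equivalent facet can be violated by a point that satisfies the non-negativity and convexity constraints and all matroid inequalities. Trivially $\gamma(n)\le n$. We prove that

$$\gamma(n)=n^{1-o(1)}.$$

The gap also occurs for the BIC score of a suitable, very long, binary database. On that database a single supermodular facet makes the linear relaxation almost exact. The construction uses large parent sets.

### 1.2 MATROIDS AND SUPERMODULAR FUNCTIONS

The closest earlier results say that matroids do not give *all* extreme supermodular functions. This is visible already for four variables in the catalogue of (Cussens, Haws, Studený, 2017), and it implies $\gamma(4)>1$. Large families of extreme functions are constructed in (Loho, Padrol, Poullot, 2025). Balkanski and Paes Leme (2018) showed that even gross substitutes functions need not be non-negative combinations of matroid rank functions. We know of no earlier lower bound on $\gamma(n)$ that grows with $n$.

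A different line of work approximates the *values* of submodular functions by simpler functions (Devanur *et al.*, 2013; Dobzinski *et al.*, 2021). In that sense, combinations of matroid rank functions approximate every monotone submodular function within $\sqrt n$, up to logarithmic factors. The coefficients of our inequalities are *increments* of set functions, and for these the loss turns out to be nearly linear.

### 1.3 PAPER STRUCTURE

Definitions and the quoted results are in § 2. A tool for building supermodular functions is proved in § 3, and § 4 gives the construction. The main result and its consequences are in § 5, and § 6 discusses them.

## 2 BASIC CONCEPTS

Let $N$ be a set of $n\ge2$ BN variables. We write $S+a$ for $S\cup\{a\}$.

### 2.1 POLYTOPES FOR LEARNING

Put $\Upsilon=\{(a\,|\,B): a\in N,\ \emptyset\ne B\subseteq N\setminus\{a\}\}$. An acyclic directed graph $G$ over $N$ is encoded by the zero-one vector $\eta_G\in\mathbb R^\Upsilon$ in which $\eta_G(a\,|\,B)=1$ iff $B$ is the parent set of $a$. The family-variable polytope $\mathsf F$ is the convex hull of these vectors. Its points satisfy the *non-negativity and convexity constraints*

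$$\eta\ge0,\qquad \sum_B\eta(a\,|\,B)\le1\quad\text{for } a\in N. \tag{1}$$

The *characteristic-imset polytope* $\mathsf C$ is the image of $\mathsf F$ under the map $\eta\mapsto\mathsf c_\eta$, where

$$\mathsf c_\eta(T)=\sum_{a\in T}\ \sum_{B\supseteq T\setminus\{a\}}\eta(a\,|\,B)\qquad\text{for }T\subseteq N,\ |T|\ge2 .$$

### 2.2 SUPERMODULAR INEQUALITIES

A real function $m$ on subsets of $N$ is *supermodular* if $m(U)+m(V)\le m(U\cup V)+m(U\cap V)$ for all $U,V$. It is *standardized* if it vanishes on sets with at most one element. The functions with both properties form a pointed polyhedral cone, and the generators of its extreme rays are called *extreme*. Put

$$o_m(a\,|\,B)=m(B+a)-m(B),\qquad \mathsf z_m(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}m(S).$$

The following facts are from (Cussens, Haws, Studený, 2017); see also (Studený, 2015, §§ 3–4).

**THEOREM 1** *For every standardized supermodular $m$, the inequality*

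$$\langle o_m,\eta\rangle\le m(N) \tag{2}$$

*is valid for $\mathsf F$ and tight at all complete acyclic graphs. The score equivalent facets of $\mathsf F$ are exactly those given by (2) with $m$ extreme. Moreover, $\langle o_m,\eta\rangle=\langle\mathsf z_m,\mathsf c_\eta\rangle$ for all $\eta$, and for extreme $m$ the inequality $\langle\mathsf z_m,\mathsf c\rangle\le m(N)$ defines a facet of $\mathsf C$.*

### 2.3 MATROID INEQUALITIES

For matroid terminology see (Oxley, 1992). The *matroid inequality* of a connected matroid with rank function $r$ on $C\subseteq N$, $|C|\ge2$, is (2) for

$$m(S)=|C\cap S|-r(C\cap S).$$

Studený (2015, Lemma 1 and Theorem 3) proved that this $m$ is extreme, so that the inequality defines a facet.

We use the dual form. Let $r^*$ be the rank function of the dual matroid, extended to $N$ by loops. Write $\mathrm{cl}(A)=\{a: r^*(A+a)=r^*(A)\}$ for its closure operator and $h=r^*(N)$ for its rank. Then $m(S)=h-r^*(N\setminus S)$, and the inequality reads

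$$\sum_{(a|B)\,:\ a\notin\mathrm{cl}(N\setminus(B+a))}\eta(a\,|\,B)\ \le\ h. \tag{3}$$

The *matroid relaxation* $\mathsf M$ is the set of vectors satisfying (1) and all matroid inequalities. Define

$$\gamma(n)=\max\{\,\langle o_m,\eta\rangle/m(N)\ :\ \eta\in\mathsf M,\ m\text{ extreme}\,\}.$$

A standardized supermodular function is non-decreasing. Hence $m(N)>0$ unless $m=0$, and $0\le o_m(a\,|\,B)\le m(N)$. Thus (1) alone gives $\gamma(n)\le n$.

**Example 1** Put $\eta(a\,|\,N\setminus\{a\})=1/2$ for all $a$, and let the other components vanish. This point satisfies every cluster inequality, since $|C|/2\le|C|-1$. It violates the valid inequality $\sum_a\eta(a\,|\,N\setminus\{a\})\le1$ by the factor $n/2$. However, that inequality comes from the uniform matroid of rank $n-1$. We need a point with a similar violation that no matroid detects.

## 3 GLUING SUPERMODULAR FUNCTIONS

Let $\mathcal G$ be the class of non-increasing supermodular functions on subsets of $N$. For distinct $a,b\notin S$ put

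$$\partial_ag(S)=g(S)-g(S+a),\qquad \partial_{ab}g(S)=\partial_ag(S)-\partial_ag(S+b).$$

Then $g\in\mathcal G$ iff all these differences are non-negative.

Given many functions in $\mathcal G$, we want one bounded non-negative function in $\mathcal G$ that decreases at least as fast as each of them wherever that one is positive. The sum of their positive parts would be too large. The next lemma pays only for the functions that matter at the same set.

The lemma is related to the construction of paving matroids and of the matroids of Balcan and Harvey (2018). One step adapts the observation of Lovász (1983) that the minimum of two submodular functions is submodular if their difference is monotone.

**LEMMA 1** Let $\prec$ be a strict partial order on a finite set $\mathcal O$, and let $u_X\in\mathcal G$ for $X\in\mathcal O$. Let $\omega\ge1$ and $\theta=8\omega$. Call $X$ *exposed* at $S$ if $u_X(S)>0$ and $u_{X'}(S)<\theta\, u_X(S)$ for all $X'\prec X$. Assume:

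1. if $X'\prec X$, $u_X(S)>0$ and $a\notin S$, then $\partial_au_{X'}(S)\ge\theta\,\partial_au_X(S)$;
2. at most $\omega$ elements of $\mathcal O$ are exposed at any $S$.

Then there is a non-negative $g\in\mathcal G$ with $g(\emptyset)\le\theta\max\{0,\max_Xu_X(\emptyset)\}$ such that

$$\partial_ag(S)\ge\partial_au_X(S)\qquad\text{whenever } a\notin S\text{ and }u_X(S+a)>0 .$$

**Proof:** Put $\lambda=1/(4\omega)=2/\theta$. Define, recursively along $\prec$,

$$g_X=\lambda\sum_{X'\prec X}e_{X'},\qquad f_X=\max\{u_X,g_X\},\qquad e_X=f_X-g_X .$$

All these functions are non-negative. For $X'\prec X$ we have $g_X\ge g_{X'}+\lambda e_{X'}\ge\lambda f_{X'}\ge\lambda u_{X'}$. Thus $e_X(S)>0$ implies that $X$ is exposed at $S$. At each $S$, therefore, at most $\omega$ of the values $e_X(S)$ are non-zero.

For a down-closed set $\mathcal D\subseteq\mathcal O$ put $g_{\mathcal D}=\lambda\sum_{X\in\mathcal D}e_X$. We prove by induction on $|\mathcal D|$ that $g_{\mathcal D}\in\mathcal G$ and

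$$\theta\,\partial_ag_{\mathcal D}(S)\ge\partial_au_X(S)\qquad\text{if }X\in\mathcal D\text{ and }e_X(S+a)>0. \tag{4}$$

The empty case is trivial. For $X\in\mathcal D$, the inductive hypothesis applies to $g_X$. If $g_X(S+a)>0$, then $e_{X'}(S+a)>0$ for some $X'\prec X$. So (4) and assumption 1 give

$$\partial_ag_X(S)\ge\partial_au_X(S)\qquad\text{if }g_X(S+a)>0\text{ and }u_X(S)>0. \tag{5}$$

We first show that $f_X\in\mathcal G$, omitting the index $X$. Clearly $f$ is non-increasing. The inequality

$$f(S+a)+f(S+b)\le f(S)+f(S+a+b)$$

is immediate if one of $u,g$ attains the maximum at both $S+a$ and $S+b$. Otherwise, by symmetry, let $g(S+a)>u(S+a)$ and $u(S+b)>g(S+b)\ge0$. Then $u(S)>0$. If $g(S+a)=0$, the left-hand side equals $u(S+b)\le f(S)$. If $g(S+a)>0$, then (5) gives $\partial_ag(S)\ge\partial_au(S)\ge\partial_au(S+b)$, that is,

$$g(S+a)+u(S+b)\le g(S)+u(S+a+b).$$

In both cases the required inequality follows.

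Now let $\Delta$ be one fixed difference, $\partial_a$ or $\partial_{ab}$, taken at a fixed set $S$. Let $\mathcal A$ consist of those $X\in\mathcal D$ for which $e_X$ is non-zero on at least one of the two or four sets involved. Put $\sigma=\sum_{X\in\mathcal A}\Delta f_X$, a sum of non-negative terms.

For all $X'\in\mathcal D$ we have $\Delta e_{X'}=\Delta f_{X'}-\Delta g_{X'}\le\Delta f_{X'}$, and $\Delta e_{X'}=0$ outside $\mathcal A$. Hence $\Delta g_X\le\lambda\sigma$ for $X\in\mathcal D$, and

$$\Delta g_{\mathcal D}=\lambda\sum_{X\in\mathcal A}(\Delta f_X-\Delta g_X)\ \ge\ \lambda(1-\lambda|\mathcal A|)\,\sigma .$$

As $|\mathcal A|\le4\omega$, this is non-negative, so $g_{\mathcal D}\in\mathcal G$. For $\Delta=\partial_a$ we have $|\mathcal A|\le2\omega$, and the bound is at least $\sigma/\theta$. If $e_X(S+a)>0$, then $f_X(S+a)=u_X(S+a)$, so $\sigma\ge\partial_af_X(S)\ge\partial_au_X(S)$. This proves (4).

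Finally, take $g=\theta g_{\mathcal O}$. The bound on $g(\emptyset)$ holds because at most $\omega$ terms $e_X(\emptyset)$ are non-zero, and each such term is at most $u_X(\emptyset)$. If $u_X(S+a)>0$, then either $e_X(S+a)>0$ or $e_{X'}(S+a)>0$ for some $X'\prec X$. The conclusion follows from (4), together with assumption 1 in the second case. □

## 4 THE CONSTRUCTION

We build a family of subsets of $N$ in $\ell$ levels. In any matroid of small rank, a typical member of the family spans almost all of $N$. The reason is that a variable is either spanned or not, so errors can be confined to a small set of exceptional variables. For a real-valued function, a variable can be *nearly* spanned. We arrange that this small error grows by the factor $n^{1/\ell}$ at each level, from $1/n$ to $1$.

Fix an integer $\ell\ge32$ and put

$$p=\ell^5,\qquad q=\lceil n^{2/p}\rceil,\qquad s=\lceil3\log_2n\rceil,\qquad t=\Big\lfloor\frac{q}{32\,\ell p^2s}\Big\rfloor .$$

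Throughout, $n$ is large in terms of $\ell$, and the constants in $O(\cdot)$ may depend on $\ell$. In particular $s=o(q)$, and

$$\binom qp\ge2n,\qquad s\ge2p,\qquad t\ge1,\qquad st\le q,\qquad (q/t)^p+1\le q .$$

### 4.1 CELLS AND SAMPLES

We use an auxiliary rooted tree whose vertices are called *cells*. The root has *level* $\ell$ and the leaves have level $0$. A cell of level $j\ge1$ has $P_j$ children of each *colour* $c\in\{1,\dots,q\}$, all of level $j-1$.

Every cell of level $j$ has $Q_j$ *samples*, where $Q_0=1$. Samples of different cells are regarded as different. For a cell $v$ of positive level, the *pool* of colour $c$ consists of all samples of all children of $v$ of colour $c$. A sample of $v$ consists of

- a *palette* $K$, which is a set of $t$ colours, and
- for each $c\in K$, an $s$-tuple from the pool of colour $c$.

The $st$ members of these tuples are the *parts* of the sample. The sample *uses* the children to which its parts belong.

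**LEMMA 2** One can choose $P_j,Q_j\le2^{O(q)}$ and the samples so that the following holds at every cell of positive level.

(a) All palettes occur equally often.

(b) Each sample uses $st$ distinct children, and two different samples use at most one common child.

(c) Let $K$ be a palette, let $c\in K$, and let $\mathcal B$ consist of at most half of the pool of colour $c$. Among the samples with palette $K$, at most a fraction $n^{-2}$ have their whole tuple of colour $c$ in $\mathcal B$.

**Proof:** Put $P_j=2^{q+3}n^2q^4Q_{j-1}$, and let $\rho=P_jQ_{j-1}$ be the size of a pool. We take $2n^2\rho$ samples for each palette. Then $Q_j\le2^{q+1}n^2\rho\le 2^{O(q)}Q_{j-1}^2$, which gives the size bounds.

Draw the samples one after another. A uniformly random choice of parts violates (b), by itself or with an earlier sample, with probability at most

$$q^2/P_j+Q_j\,q^2(q/P_j)^2\le1/2 .$$

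Draw each sample conditionally on no violation. Whatever was drawn before, its tuple of colour $c$ then lies in a given $\mathcal B$ with probability at most $2\cdot2^{-s}\le2n^{-3}$. Hence (c) fails for given $K,c,\mathcal B$ with probability at most

$$\binom{2n^2\rho}{2\rho}(2n^{-3})^{2\rho}\le(2e/n)^{2\rho}\le4^{-\rho}.$$

There are at most $2^q q\,2^\rho<4^\rho$ such triples. □

Each cell $v$ of positive level also receives a *labelling* $\psi_v$, an injective map from $N$ to the $p$-element sets of colours. The labellings are chosen in § 4.3. They determine a *domain* $N_v\subseteq N$ for every cell. The root has domain $N$, and a child of $v$ of colour $c$ has domain

$$N_{v,c}=\{a\in N_v: c\in\psi_v(a)\}.$$

Each sample $H$ of $v$ defines a set $A_H\subseteq N_v$. At a leaf, $A_H=N_v$. Otherwise $A_H$ is the union of the sets $A_{H'}$ over the parts $H'$ of $H$.

### 4.2 SAMPLES ALMOST SPAN IN EVERY MATROID

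The next lemma holds for all labellings. Its counting step is the familiar partition of disjoint pairs of sets, according to their union, into induced matchings. Its use here was suggested by the dense graphs with large induced matchings of Alon, Moitra and Sudakov (2012).

**LEMMA 3** Consider any matroid of rank $h$ on $N$, with closure operator $\mathrm{cl}$. For every cell $v$ of level $j$, the average of $|N_v\setminus\mathrm{cl}(A_H)|$ over the samples $H$ of $v$ is at most $(3q)^jh$.

**Proof:** The cases $h=0$ and $j=0$ are trivial. Let $h,j\ge1$ and use induction on $j$.

Let $Z_c$ consist of those $a\in N_{v,c}$ that lie outside $\mathrm{cl}(A_{H'})$ for more than half of the samples $H'$ in the pool of colour $c$. By the inductive hypothesis, $|Z_c|\le2(3q)^{j-1}h$. Put $Z=\bigcup_cZ_c$.

Call a sample $H$ of $v$ with palette $K$ *good* if $\mathrm{cl}(A_H)$ contains every $a\in N_v\setminus Z$ with $\psi_v(a)\cap K\ne\emptyset$. Given such $a$ and $K$, pick $c\in\psi_v(a)\cap K$. Apply Lemma 2(c) to the members of the pool of colour $c$ whose sets do not span $a$. It shows that $a\notin\mathrm{cl}(A_H)$ for at most a fraction $n^{-2}$ of the samples with palette $K$. Thus at most a fraction $1/n$ of all samples of $v$ are not good.

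Call $(a,K)$ a *miss* if $a\in N_v\setminus Z$ and $a\notin\mathrm{cl}(A_H)$ for some good sample $H$ with palette $K$. For a miss, $\psi_v(a)$ and $K$ are disjoint.

Fix a set $U$ of $t+p$ colours. Consider all misses $(a_i,K_i)$ with $\psi_v(a_i)\cup K_i=U$, and choose a witnessing good sample $H_i$ for each. The variables $a_i$ are distinct, because $K_i=U\setminus\psi_v(a_i)$. For $k\ne i$, the label $\psi_v(a_k)$ is a $p$-element subset of $U$ different from $\psi_v(a_i)$, so it meets $K_i$. Therefore $\mathrm{cl}(A_{H_i})$ contains every $a_k$ with $k\ne i$, but not $a_i$. It follows that the $a_i$ form an independent set, and there are at most $h$ of them.

The average number of misses per palette is thus at most

$$h\binom q{t+p}\Big/\binom qt\le h\,(q/t)^p .$$

By Lemma 2(a), the average in the statement is at most

$$|Z|+h(q/t)^p+n\cdot\tfrac1n\ \le\ 2q(3q)^{j-1}h+qh\ \le\ (3q)^jh. \qquad\square$$

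### 4.3 HOW SAMPLES OVERLAP

For a cell $v$, let the *path* $X(v)$ consist of $v$ and its ancestors. For a sample $H$ of $v$, let $X(H)$ be the union of $X(v)$ and the sets $X(H')$ over the parts $H'$ of $H$. Let $\mathcal X$ be the family of all sets $X(v)$ and $X(H)$. It does not depend on the labellings, and $|\mathcal X|\le2^{O(q)}$.

Every member of $\mathcal X$ is a subtree containing the root and has at most $q^{\ell+1}$ cells. In $X(H)$, each proper ancestor of $v$ has one child. Each other cell of positive level has exactly $s$ children of each of $t$ colours, and no further children.

If $v$ has level $j$, we say that $X(v)$ has *type* $-j$ and $X(H)$ has *type* $j$. The two definitions agree at leaves. There are $2\ell+1$ types, and the size of a member of $\mathcal X$ is a strictly increasing function of its type.

A *sunflower* will mean $s$ distinct members $X_1,\dots,X_s$ of $\mathcal X$ of one type whose pairwise intersections all equal the same set $X$, the *kernel*. Put

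$$W=q^{(\ell+2)(2\ell+1)}.$$

**LEMMA 4** The family $\mathcal X$ is closed under intersection. Any collection of more than $W$ members of $\mathcal X$ of one type contains a sunflower.

**Proof:** The intersection of a path with any member of $\mathcal X$ is a path. Consider samples $H,H'$ of cells $v,v'$.

Suppose first that $v=v'$ and $H\ne H'$. If they use no common child, the intersection is $X(v)$. Otherwise they use exactly one common child, by Lemma 2(b). The intersection is then unchanged when $H,H'$ are replaced by their parts at that child, and induction on the level applies.

Suppose next that $v$ is a proper ancestor of $v'$. If $v'\notin X(H)$, the intersection is a path. If $v'\in X(H)$, repeated passing to parts leads from $H$ to a unique sample of $v'$. Replacing $H$ by that sample does not change the intersection and gives the first case. Finally, if neither cell is an ancestor of the other, the intersection is a path.

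For the second claim we follow the argument of Erdős and Rado (1960). Let $\mathcal F$ be a sunflower-free family of at least two members of one type, and put $X=\bigcap\mathcal F$. Take a maximal subfamily whose sets $X'\setminus X$ are pairwise disjoint. It has fewer than $s$ members, so these non-empty sets have at most $q^{\ell+2}$ cells in total. Every member of $\mathcal F$ contains one of those cells.

Hence some cell outside $X$ lies in at least $|\mathcal F|/q^{\ell+2}$ members. Passing to those members strictly enlarges the common intersection. If $|\mathcal F|>W$, this can be done $2\ell+1$ times. We would get a strictly increasing chain of $2\ell+2$ members of $\mathcal X$, but there are only $2\ell+1$ types. □

Consider a sunflower with kernel $X$. Call a cell of $X_k\setminus X$ *near* if its parent is in $X$, and *remote* otherwise. Let $R_k$ be the union of the domains of the remote cells of $X_k$.

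If $X=X(H)$ for a sample $H$ of $v$, then the parent of every near cell is a proper ancestor of $v$. Indeed, the other cells of $X$ of positive level already have the largest possible number $st$ of children in $X$. So, whether or not $X$ is a path, at most $\ell$ cells are parents of near cells.

**LEMMA 5** The labellings can be chosen so that, for every sunflower, at most $q^2$ variables belong to more than $s/2$ of the sets $R_1,\dots,R_s$.

**Proof:** Choose the labellings as independent, uniformly random injections. Fix a sunflower and condition on the labellings at the cells of its kernel. This fixes the domains of the near cells. A variable lies in the domains of at most $\ell ps$ near cells of each $X_k$.

Reveal the labels at the near cells of positive level, one variable at a time. Given the earlier labels, the labels of the current variable $a$ at different cells are independent. Each is uniform on at least half of all $p$-element sets of colours.

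For $a\in R_k$ to hold, some near cell $v$ of $X_k$ must satisfy $a\in N_v$, and $\psi_v(a)$ must contain one of the at most $t$ colours of the children of $v$ in $X_k$. This has conditional probability at most

$$\ell ps\cdot 2pt/q\le1/16 .$$

These events are conditionally independent for different $k$, because the sets $X_k\setminus X$ are disjoint. Thus $a$ lies in more than $s/2$ of the $R_k$ with conditional probability at most $2^s16^{-s/2}\le n^{-3}$.

The probability that this happens for $q^2$ variables is at most $n^{q^2}n^{-3q^2}\le2^{-q^2}$. There are at most $|\mathcal X|^s=2^{O(qs)}$ sunflowers, and $qs=o(q^2)$. A union bound completes the proof. □

Fix such labellings from now on.

### 4.4 A BOUNDED FUNCTION WITH LARGE INCREMENTS

Put $\kappa=n^{1/\ell}$ and $w_j=\kappa^j/n$, so that $w_0=1/n$ and $w_\ell=1$. For $X\in\mathcal X$, let $\mathrm{lev}_X(a)$ be the lowest level of a cell of $X$ whose domain contains $a$. Define the weights

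$$d^j_X(a)=w_{\min\{j,\ \mathrm{lev}_X(a)\}},\qquad d^j_X(S)=\sum_{a\in S}d^j_X(a).$$

Note that $X'\subseteq X$ implies $d^j_{X'}\ge d^j_X$. Finally, put

$$\omega=(\ell+2)W,\qquad\theta=8\omega,\qquad\Gamma=17\cdot4^\ell\,\theta^{\ell+2}.$$

For large $n$ we have $\theta\le q^{6\ell^2}$ and $\Gamma\le q^{13\ell^3}$. The essential feature of the next lemma is that its bound contains $\kappa$ only once, however many levels there are.

**LEMMA 6** For every $j\in\{0,\dots,\ell\}$ and every $\beta\ge q^2$ there is a non-negative $g\in\mathcal G$ with $g(\emptyset)\le\Gamma^j\kappa\beta$ such that

$$\partial_ag(S)\ge d^j_X(a)$$

whenever $X\in\mathcal X$ has type at least $j$, $a\notin S$ and $d^j_X(S)<\beta$.

**Proof:** For $j=0$ take $g(S)=|N\setminus S|/n$. Let $j\ge1$ and put $\beta_i=4^{\ell+1-i}\beta$ for $1\le i\le\ell$. Let $g'$ be the function given by the inductive hypothesis for $j-1$ and $\beta_1$. With $L=\Gamma^{j-1}\kappa\beta_1$ we have $0\le g'\le L$ and $L\ge\kappa\beta_1\ge q^2$.

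We apply Lemma 1 to a set $\mathcal O$ with three kinds of elements.

- Each $X\in\mathcal X$ of type $i\ge j$, with
$$u_X(S)=\theta^{\ell-i}\big(\beta_i-d^j_X(S)\big).$$
- Each non-empty set $Y\subseteq N$ that is the domain of some cell of level $j-1$, counted once, with
$$u_Y(S)=\theta^{\ell}\big(g'(S)+4L-w_j|S\setminus Y|\big).$$
- The empty set, with
$$u_\emptyset(S)=\theta^{\ell+1}\big(g'(S)+16L-w_j|S|\big).$$

All these functions belong to $\mathcal G$. Let $X'\prec X$ if $X'\subsetneq X$. Let $Y\prec X$ if $Y$ is the domain of a cell of $X$ of level $j-1$. Let $\emptyset$ precede everything else. This relation is a strict partial order.

*Assumption 1.* For $X'\prec X$ it holds because $X'$ has smaller type and $d^j_{X'}\ge d^j_X$. For pairs involving $\emptyset$ it follows directly from the formulas, since $d^j_X(a)\le w_j$.

Let $Y\prec X$ and $u_X(S)>0$. Then $d^{j-1}_X(S)\le d^j_X(S)<\beta_1$, so $\partial_ag'(S)\ge d^{j-1}_X(a)$. For $a\in Y$ we have $d^{j-1}_X(a)=d^j_X(a)$. For $a\notin Y$, the last term of $u_Y$ contributes $w_j\ge d^j_X(a)$. In both cases

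$$\partial_au_Y(S)\ge\theta^\ell d^j_X(a)\ge\theta\,\partial_au_X(S).$$

*Assumption 2.* Fix $S$. It suffices to show that at most $W$ trees of each type $i\ge j$, and at most $W$ non-empty sets $Y$, are exposed at $S$.

Suppose that more than $W$ trees of type $i$ are exposed. By Lemma 4 they contain a sunflower $X_1,\dots,X_s$, whose kernel $X\in\mathcal X$ has type $i'<i$. Exposure gives

$$\sum_{k=1}^s d^j_{X_k}(S)<s\beta_i. \tag{6}$$

Assume first that $i'\ge j$, so that $X\prec X_1$. The parents of near cells have level greater than $i'$, so near cells have level at least $j$. Hence $d^j_{X_k}(a)=d^j_X(a)$ for $a\notin R_k$. All weights are at most $1$, so Lemma 5 and (6) give

$$\tfrac s2\big(d^j_X(S)-q^2\big)<s\beta_i .$$

Thus $d^j_X(S)<3\beta_i$. Since $\beta_{i'}\ge4\beta_i$, we get

$$u_X(S)\ge\theta^{\ell-i+1}\beta_i\ge\theta\, u_{X_1}(S).$$

This contradicts the exposure of $X_1$.

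Assume now that $i'<j$. Then $X$ has at most one cell of level $j-1$. Let $Y$ be its domain, or $Y=\emptyset$ if there is no such cell. In either case $Y\prec X_1$. Every cell of $X$ of level below $j$ has its domain inside $Y$.

Let $a\notin Y\cup R_k$. A cell of $X_k$ whose domain contains $a$ is either a cell of $X$ of level at least $j$, or a child of such a cell. Hence $d^j_{X_k}(a)\ge w_{j-1}$. Now Lemma 5 and (6) give $w_{j-1}|S\setminus Y|<3\beta_i$, and so

$$w_j|S\setminus Y|<3\kappa\beta_i\le3L .$$

Whether or not $Y$ is empty, it follows that $u_Y(S)\ge\theta^\ell L\ge\theta\, u_{X_1}(S)$. This is again a contradiction.

Finally, suppose that more than $W$ non-empty sets $Y$ are exposed. For each, choose a cell of level $j-1$ with that domain. By Lemma 4, the paths of these cells contain a sunflower $X(v_1),\dots,X(v_s)$. Its kernel is a path $X(v)$, where $v$ has level at least $j$. Let $Y_k$ be the domain of $v_k$.

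If $v$ has level $j$, the $v_k$ are children of $v$. Their colours differ because their domains differ, so each variable lies in at most $p\le s/2$ of the $Y_k$. If $v$ has a higher level, then each $v_k$ is remote and $Y_k\subseteq R_k$. In both cases, all but at most $q^2$ variables lie outside at least half of the $Y_k$.

Exposure gives $w_j|S\setminus Y_k|<5L$ for each $k$. Summing over $k$ yields $w_j|S|<10L+q^2\le11L$. Therefore

$$u_\emptyset(S)\ge5\theta^{\ell+1}L\ge\theta\, u_{Y_1}(S),$$

which contradicts the exposure of $Y_1$.

*Conclusion.* Lemma 1 gives a non-negative $g\in\mathcal G$ with $g(\emptyset)\le17\theta^{\ell+2}L=\Gamma^j\kappa\beta$. Let $X$ have type $i\ge j$ and let $d^j_X(S)<\beta$. Then $d^j_X(S+a)<\beta+1\le\beta_i$, so $u_X(S+a)>0$. Hence $\partial_ag(S)\ge\partial_au_X(S)\ge d^j_X(a)$. □

## 5 MAIN RESULT

**THEOREM 2** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a point $\eta\in\mathsf M$ and an extreme standardized supermodular function $m$ with*

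$$\langle o_m,\eta\rangle\ \ge\ n^{1-\varepsilon}\,m(N).$$

*Consequently, $\gamma(n)=n^{1-o(1)}$.*

**Proof:** Use the construction of § 4 with $\ell\ge\max\{32,32/\varepsilon\}$. Let $\psi$ be the labelling at the root, and let $H$ be a uniformly random sample of the root. Call $a$ *free* for $H$ if $\psi(a)$ is disjoint from the palette of $H$. By Lemma 2(a), each variable is free with probability at least $1-pt/q\ge1/2$. A free variable satisfies $\mathrm{lev}_{X(H)}(a)=\ell$ and $a\notin A_H$.

*The point.* For $a\in N$ and $B\subseteq N\setminus\{a\}$ put

$$\eta(a\,|\,B)=(3q)^{-\ell}\,\Pr\big[\,a\text{ is free for }H\text{ and }B=N\setminus(A_H+a)\,\big].$$

Here we also allow $B=\emptyset$; these components are dropped when $\eta$ is viewed in $\mathbb R^\Upsilon$. Including them, we have

$$\tfrac12(3q)^{-\ell}\le\sum_B\eta(a\,|\,B)\le1\qquad\text{for every }a\in N. \tag{7}$$

In particular, (1) holds. For any matroid of rank $h$ on $N$, the left-hand side of (3) is at most

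$$(3q)^{-\ell}\ \mathbb E\,|N\setminus\mathrm{cl}(A_H)|,$$

which is at most $h$ by Lemma 3. Hence $\eta\in\mathsf M$.

*The inequality.* Take $g$ from Lemma 6 with $j=\ell$ and $\beta=q^2$. Then

$$0\le g\le L^*,\qquad\text{where } L^*=\Gamma^\ell\kappa q^2\le n^{1/\ell}q^{14\ell^4}.$$

Every variable of $A_H$ lies in the domain of a leaf of $X(H)$, so $d^\ell_{X(H)}(A_H)=|A_H|/n<\beta$. Therefore

$$\partial_ag(A_H)\ge1\qquad\text{whenever $a$ is free for }H. \tag{8}$$

The function $\tilde m(S)=g(N\setminus S)-g(N)$ is supermodular and non-negative, and it vanishes at $\emptyset$. Thus $\sum_a\tilde m(\{a\})\le\tilde m(N)\le L^*$. Its standardization

$$m(S)=\tilde m(S)-\sum_{a\in S}\tilde m(\{a\})$$

satisfies $m(N)\le L^*$ and

$$o_m(a\,|\,B)=\partial_ag\big(N\setminus(B+a)\big)-\tilde m(\{a\}).$$

The last expression is zero for $B=\emptyset$, so the dropped components do not affect the scalar product. By (7) and (8),

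$$\langle o_m,\eta\rangle\ \ge\ \frac n{2(3q)^\ell}-L^*\ \ge\ \big(n^{1-1/\ell}q^{-15\ell^4}-1\big)L^* .$$

Since $q^{15\ell^4}=O(n^{30/\ell})$, this is at least $n^{1-32/\ell}L^*$ for large $n$. In particular, $m\ne0$ and $\langle o_m,\eta\rangle\ge n^{1-\varepsilon}m(N)$.

Write $m$ as a sum of extreme functions. Both sides of the last inequality are linear in $m$, so it also holds for at least one summand. The upper bound $\gamma(n)\le n$ was noted in § 2.3. □

The same gap appears for the other polytope.

**COROLLARY 1** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a vector $\eta$ satisfying (1) such that $\mathsf c_\eta$ satisfies all matroid inequalities in their characteristic-imset form, but violates a facet of $\mathsf C$ by a factor of at least $n^{1-\varepsilon}$.*

**Proof:** Combine Theorem 2 with the last part of Theorem 1. □

The objective in Theorem 2 can be approximated by the *Bayesian information criterion* (BIC) of a database. As usual in the coordinates $\Upsilon$, scores are measured as gains over the empty graph.

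**COROLLARY 2** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a database on $n$ binary variables whose optimal BIC gain $\mathrm{OPT}$ is positive and has the following properties.*

- *The maximum of the BIC objective over $\mathsf M$ is at least $n^{1-\varepsilon}\,\mathrm{OPT}$.*
- *Its maximum subject to (1) and a single score equivalent facet is at most $(1+\varepsilon)\,\mathrm{OPT}$.*

**Proof:** Fix $n$, and take the extreme function $m$ given by Theorem 2 for $\varepsilon/2$. The maximum of $o_m$ over $\mathsf F$ is $m(N)$, and so is its maximum subject to (1) and (2). Its maximum over $\mathsf M$ is at least $n^{1-\varepsilon/2}m(N)$. These three maxima depend continuously on the objective. It therefore suffices to find databases whose BIC objectives converge to $o_m$.

For a large integer $\nu$ and $|T|\ge2$, put $\tau_T=\sqrt{(\ln\nu+2\mathsf z_m(T))/\nu}$. Then

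$$x\mapsto2^{-n}\Big(1+\sum_{|T|\ge2}\tau_T\prod_{a\in T}x_a\Big)$$

is a probability distribution on $\{-1,1\}^N$. Round it to the empirical distribution of a database with $\nu$ records, changing each probability by at most $1/\nu$. The empirical mean of $\prod_{a\in T}x_a$ is then $\tau_T+O(1/\nu)$ for $|T|\ge2$, and $O(1/\nu)$ for $|T|=1$. Here $n$ and $m$ are fixed and $\nu\to\infty$.

Let $\mathrm{Ent}(S)$ be the empirical entropy of the variables in $S$. Expand it to second order around the uniform distribution. The remainder is $O((\ln\nu/\nu)^{3/2})=o(1/\nu)$, so

$$\nu\,\mathrm{Ent}(S)=\nu|S|\ln2-\sum_{T\subseteq S,\ |T|\ge2}\big(\tfrac12\ln\nu+\mathsf z_m(T)\big)+o(1).$$

The local BIC score is

$$\mathrm{bic}(a\,|\,B)=-\nu\big(\mathrm{Ent}(B+a)-\mathrm{Ent}(B)\big)-2^{|B|}\cdot\tfrac12\ln\nu .$$

There are $2^{|B|}-1$ sets $T$ with $a\in T\subseteq B+a$ and $|T|\ge2$, and their values $\mathsf z_m(T)$ sum to $o_m(a\,|\,B)$. The logarithmic terms therefore cancel, and

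$$\mathrm{bic}(a\,|\,B)-\mathrm{bic}(a\,|\,\emptyset)=o_m(a\,|\,B)+o(1). \qquad\square$$

## 6 CONCLUSIONS

Connected matroids provide many score equivalent facets. Theorem 2 shows that this fact cannot be strengthened to say that they approximate all such facets within $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. In the worst case, the whole class improves on the constraints (1) by only a factor $n^{o(1)}$. This limitation would remain even with an exact and cost-free separation algorithm for matroid inequalities.

The weakness is not caused by their zero-one coefficients. For a standardized supermodular $m$ and $y>0$, the zero-one inequality

$$\sum_{(a|B)\,:\ o_m(a|B)\ge y}\eta(a\,|\,B)\ \le\ \min\{n,\ m(N)/y\}$$

is valid for $\mathsf F$, by (1) and (2). Integrating over $0<y\le m(N)$ shows that these inequalities imply $\langle o_m,\eta\rangle\le(1+\ln n)\,m(N)$. So general zero-one inequalities approximate every score equivalent facet within a logarithmic factor.

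The result is asymptotic. Its example has many variables and large parent sets, and the database in Corollary 2 is very long. It does not contradict the reported usefulness of small matroid inequalities. We leave open how large the gap can be under a fixed limit on the number of parents.
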